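# The Cost of Deterministic Perturbations in Hessian and Higher-Order Derivative Estimation for Simulation Based Optimization

Claude

*Autonomous unpublished manuscript*

We determine, up to logarithmic factors, how much simulation is needed to estimate the Hessian, or any higher derivative, of an average cost when the perturbations are built from $P$ fixed directions. The $k$th derivative, $k\ge2$, is estimated at a given $N$-dimensional parameter, for large $N$, to accuracy $\varepsilon\le N^{-k/2}$ in operator norm. We assume a bounded cost, uniform geometric mixing, and a bound in operator norm on the derivative of order $\beta>k$. For $P\ge N^2$ and perturbations chosen independently of the simulation output, the worst-case number of transitions is $N^{k+1}\Psi(\log P)\,\varepsilon^{-2\beta/(\beta-k)}$, with $\Psi$ explicit. For the Hessian under a bounded third derivative, $\Psi(b)=\max\{1,\,N^2b^{-5/2},\,N^{5/2}b^{-13/4}\}$. Random perturbations then need $N^3\varepsilon^{-6}$ transitions, the best deterministic sequence needs $N^{11/2}\varepsilon^{-6}$, and the gap closes only at about $\exp(N^{4/5})$ directions. In general, determinism costs a factor $N^{\gamma}$, where $\gamma=\sum_{j=1}^k j/(\beta-j)$. The rates are attained by one-simulation algorithms that use sparse perturbations of $k$ different sizes.

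Categories and Subject Descriptors: I.6.1 [**Simulation and Modeling**]: Simulation Theory

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Deterministic perturbation sequences, Hessian estimation, Newton-type algorithms, minimax lower bounds

## 1. INTRODUCTION

Simultaneous perturbation methods (Spall [1992]) estimate derivatives of a simulated cost by moving many parameter components at once. Spall [2000] obtained Hessian estimates by adding two independent perturbations. Bhatnagar [2005] developed estimates of this kind for the long-run average cost of a Markov process, using between one and four simulations. The perturbations in these papers are random. For gradient algorithms, Bhatnagar et al. [2003] replaced them by deterministic cycles and reported better numerical performance. Bhatnagar [2005] closes by asking for suitable deterministic sequences for higher-order algorithms.

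Later work has supplied constructions. Chandramouli et al. [2018] found gradient cycles of length $N+1$, and Farzin et al. [2026] use spherical designs for gradients. Prashanth et al. [2020] gave second-order algorithms with a cycle of length $3^N$ for the full Hessian and of length $N$ for its diagonal. These constructions cancel the leading terms of a Taylor expansion. They leave open whether a deterministic sequence can estimate a Hessian as cheaply as a random one.

The lower bounds that we know of address other questions. Lam et al. [2021] study minimax finite-difference estimates of gradients. Polyak and Tsybakov [1990], Akhavan et al. [2024] and Zhang et al. [2026] study minimax rates for optimization with unrestricted queries. Hikima and Takeda [2025] compare upper bounds for coordinate and random directions. Peng et al. [2026] separate deterministic from randomized algorithms, but for finding stationary points from exact values under a bound on the trace of the curvature.

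In this article, we find the minimax cost of estimating a derivative of any order $k\ge2$, as a function of the dimension, the accuracy and the number of perturbation directions. Under the assumptions of Section 2, and up to logarithmic factors, there are three conclusions.

First, every deterministic sequence loses a power of the dimension. For the Hessian under a bounded third derivative, the loss is $N^{5/2}$.

Second, the best deterministic scheme is simple. It takes coordinate differences with $k$ unequal step sizes. For the Hessian under a bounded third derivative, their ratio is $N^{-1/4}$.

Third, the loss disappears only when about $\exp(N^\alpha)$ directions are available, where
$$\alpha=\frac{k(\beta-1)}{\beta(\beta-2)+k}<1. \tag{1}$$

The upper bound combines sparse perturbations with an interpolation inequality for their bias. It uses kernel weights in the manner of Polyak and Tsybakov [1990] and extrapolation in the manner of Fabian [1967]; see Pachal et al. [2026] for related bias reduction in Hessian estimates. The lower bound hides a random polynomial of degree $k$ from a prescribed finite set of points. Its tools are the extension formula of McShane [1934], the regularization of Lasry and Lions [1986], and a grouping of products by scale that resembles the paraproducts of Bony [1981].

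Section 2 gives the model. Section 3 presents the algorithms and the main theorems, and Section 4 works out explicit rates. The Appendix contains the proofs.

## 2. MODEL AND PRELIMINARIES

### 2.1 Framework and Problem Formulation

Fix integers $2\le k<\beta$ and a number $\tau\ge1$. Put
$$p=\beta-1,\qquad q=\beta-k.$$
We write $|\cdot|$ for the Euclidean norm. For a multilinear form $H$, the operator norm $\|H\|$ is the supremum of $|H[u_1,\dots,u_n]|$ over unit vectors. The notation $\|\cdot\|_\infty$ adds a supremum over $\mathbb R^N$.

Positive constants $c,C$ depend only on $k,\beta,\tau$, and $f\lesssim g$ means $f\le Cg$. Throughout, $N$ exceeds such a constant.

A *model* consists of Markov transition kernels indexed by $\theta\in\mathbb R^N$ and a cost function $h$ with $|h|\le1$. Its long-run average cost is $J(\theta)$.

*Assumption (A).* $J$ is $\beta$ times continuously differentiable, and $\|\nabla^\beta J\|_\infty\le1$.

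*Assumption (B).* For every $\theta$, every initial state $x$ and every $t\ge1$,
$$|E^\theta_x h(X_t)-J(\theta)|\le2\cdot2^{-t/\tau}.$$

In a multi-timescale Newton algorithm, the Hessian recursion is designed to see the parameter as frozen. We accordingly consider estimation at a fixed parameter, which we take to be the origin.

A *scheme with budget $T$* selects $\theta_1,\dots,\theta_T$, makes the $t$th transition under $\theta_t$, observes the states, and returns a $k$-linear form $\hat H$. It may divide its transitions among parallel simulations with independent random number streams. It is *$\varepsilon$-accurate* if
$$E\|\hat H-\nabla^kJ(0)\|^2\le\varepsilon^2$$
for every model satisfying (A) and (B) and all initial states.

A scheme is *open-loop* if $\theta_1,\dots,\theta_T$ are chosen, possibly at random, before the simulation starts. It is *deterministic* if they form a fixed sequence.

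A scheme *uses $P$ directions* if there is a nonrandom set $\mathcal D\subset\mathbb R^N$ with $|\mathcal D|\le P$ such that each $\theta_t$ has the form
$$\delta_1\Delta_1+\dots+\delta_k\Delta_k,\qquad \Delta_i\in\mathcal D,\quad\delta_i\in\mathbb R. \tag{2}$$
The vectors and the sizes in (2) may change with $t$. We write $P=\infty$ when there is no restriction. For $k=2$, (2) covers the displacements in all four algorithms of Bhatnagar [2005].

### 2.2 The Perturbation Radii

For $1\le b\le N^\alpha$, put $\lambda=b^{1/(2p)}$. Define $\rho_1,\dots,\rho_k$ successively by
$$B_i(\rho)=\Big(\frac Nb\Big)^{i/2}\Big(\frac{\lambda\rho}{\sqrt b}\Big)^{q}\prod_{r<i}\min\Big\{1,\frac{\lambda\rho}{\rho_r}\Big\},\qquad \rho_i=\max\{\rho\in(0,1]:B_i(\rho)\le1\}. \tag{3}$$
Let
$$\Psi(b)=(\rho_1\cdots\rho_k)^{-2},$$
and set $\Psi(b)=1$ for $N^\alpha<b\le\infty$.

The increasing function $B_i$ plays two roles. It bounds the bias due to the $i$th perturbation in our algorithms. Its reciprocal bounds the $\beta$th derivative of the corresponding terms in the lower bound. This is why the two bounds match.

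**Lemma 2.1.** *Let $\gamma=\sum_{j=1}^k j/(\beta-j)$.*

(i) *$\rho_i\ge N^{-k/2}$, and $B_i(\rho_i)=1$ whenever $\rho_i<1$.*

(ii) *$|\log\Psi(b)-\log\Psi(b')|\le C|\log b-\log b'|$ for all finite $b,b'\ge1$.*

(iii) *$\Psi(1)=N^\gamma$.*

(iv) *$\Psi(N^\alpha)=1$, and $\Psi(b)\ge N^\alpha/b$.*

## 3. MULTISCALE PERTURBATION ALGORITHMS

Let $N^2\le P\le\infty$ and $0<\varepsilon\le N^{-k/2}$. The rate that we establish is
$$\mathcal T(P)=N^{k+1}\,\Psi(\log P)\,\varepsilon^{-2\beta/q}. \tag{4}$$

### 3.1 A Cycle of Sparse Perturbations

Put
$$s=\Big\lfloor\min\Big\{\frac{\log P}{2\log N},\,N^\alpha\Big\}\Big\rfloor,\qquad M=N/s.$$
Let $\mathcal Z$ consist of the midpoints of $\beta s$ equal subintervals of $[-1,1]$. Let $\psi$ be the polynomial of degree at most $p$ such that, for $\zeta$ uniform on $\mathcal Z$,
$$E[\psi(\zeta)\zeta^j]=\mathbf 1\{j=1\},\qquad j=0,\dots,p. \tag{5}$$
The moment matrices in (5) are nonsingular and have a nonsingular limit as $s\to\infty$. Hence $\psi$ exists, and $|\psi|\le C$ on $[-1,1]$.

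A *word* is a sequence of $s$ pairs $(i_r,\zeta_r)\in\{1,\dots,N\}\times\mathcal Z$. With $e_i$ the coordinate vectors, its perturbation and its weight are
$$\Delta=\sum_{r=1}^s\zeta_re_{i_r},\qquad \Delta^\sharp=M\sum_{r=1}^s\psi(\zeta_r)e_{i_r}.$$
There are $(\beta sN)^s\le N^{2s}\le P$ words.

Take the radii (3) with $b=s$, and set
$$a=(c_*\varepsilon)^{1/q},\qquad \delta_i=\frac{a\rho_i}{\sqrt s},\qquad n=\Big\lceil\frac{C_*N^{k+1}\Psi(s)}{a^{2k}\varepsilon^2}\Big\rceil .$$
Here $c_*\le1$ is a sufficiently small constant and $C_*\ge1$ a sufficiently large one.

Let $\mathcal L$ be the list of all $\omega$ consisting of an integer $j\in\{1,\dots,q\}$ and $k$ words. Its length is $m=q(\beta sN)^{ks}\le qP^k$. For $\omega\in\mathcal L$, define
$$\theta(\omega)=j\sum_{i=1}^k\delta_i\Delta_i,\qquad V(\omega)=q(-1)^{j-1}\binom qj\bigotimes_{i=1}^k\frac{\Delta_i^\sharp}{j\delta_i}. \tag{6}$$

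### 3.2 Deterministic and Randomized Algorithms (MS-D and MS-R)

Both algorithms use one simulation, which is never restarted.

*Algorithm MS-D.* Pass once through $\mathcal L$. Hold each $\theta(\omega)$ for $L=\max\{m,\lceil n/m\rceil\}$ transitions, and let $Z(\omega)$ be the average cost over them. Return
$$\hat H=\frac1m\sum_{\omega\in\mathcal L}Z(\omega)V(\omega).$$

*Algorithm MS-R.* Draw $\omega_1,\dots,\omega_n$ independently and uniformly from $\mathcal L$. Hold each $\theta(\omega_r)$ for $L=\lceil\tau\log_2(2\sqrt n)\rceil$ transitions, and let $Y_r$ be the last cost observed. Return
$$\hat H=\frac1n\sum_{r=1}^nY_rV(\omega_r).$$

For $k=2$ and $\beta=3$, these have the product form of the one-simulation Hessian estimate of Bhatnagar [2005]. They differ from it in the perturbations, their weights and their sizes.

**Theorem 3.1.** *Let $N^2\le P\le\infty$ and $\varepsilon\le N^{-k/2}$. Both algorithms are open-loop, use $P$ directions and are $\varepsilon$-accurate. Their budgets satisfy*
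$$T_{\text{MS-D}}\le\mathcal T(P)(\log N)^C+2m^2,\qquad T_{\text{MS-R}}\le\mathcal T(P)(\log N)^C\log(1/\varepsilon).$$
*The term $2m^2$ can be omitted if $P=N^2$ or if $\varepsilon\le P^{-k}$.*

### 3.3 The Matching Lower Bound

**Theorem 3.2.** *Let $N^2\le P\le\infty$ and $\varepsilon\le N^{-k/2}$.*

(i) *Every $\varepsilon$-accurate open-loop scheme that uses $P$ directions has budget*
$$T\ge\mathcal T(P)(\log N)^{-C}. \tag{7}$$

(ii) *Suppose $P\le N^\kappa$ for a fixed $\kappa$, and $N$ is large in terms of $\kappa$. Then (7) holds even if the vectors and sizes in (2) are selected using past observations.*

*Remark 3.1.* Theorem 3.2 places no restriction on how $\hat H$ is computed. It applies to any number of parallel simulations and any choice of step-sizes, averaging or projection. The models in its proof mix in one transition, so the loss is not caused by initialization bias.

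*Remark 3.2.* The theorems concern worst-case estimation at a fixed parameter. They are not lower bounds for optimization, which need not require a Hessian estimate. They also do not cover common random numbers.

## 4. EXPLICIT RATES

Let $T^*(P)$ be the least budget of an $\varepsilon$-accurate open-loop scheme using $P$ directions. Let $T^*_{\rm det}$ be the least budget of an $\varepsilon$-accurate deterministic scheme, whose points may be arbitrary. Write $f\approx g$ if $f$ and $g$ agree within a factor $(\log(N/\varepsilon))^C$. The two theorems give $T^*(P)\approx\mathcal T(P)$.

**Corollary 4.1.** *For $\varepsilon\le N^{-k/2}$,*
$$T^*(\infty)\approx N^{k+1}\varepsilon^{-2\beta/q},\qquad T^*_{\rm det}\approx N^{k+1+\gamma}\varepsilon^{-2\beta/q}.$$
*Suppose also that $1/\varepsilon$ is at most a fixed power of $N$, and that $P=\lceil\exp(N^\eta)\rceil$ with $\eta>0$ fixed. Then, as $N\to\infty$, $T^*(P)\approx T^*(\infty)$ if and only if $\eta\ge\alpha$.*

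*Proof.* The first relation is the case $P=\infty$. Algorithm MS-D with $P=N^2$ gives the upper bound on $T^*_{\rm det}$, by Lemma 2.1(ii) and (iii).

Conversely, an optimal deterministic scheme uses $P=\max\{T^*_{\rm det},N^2\}$ directions, namely its own points. The upper bound shows that $\log P\lesssim\log(N/\varepsilon)$. Theorem 3.2 and Lemma 2.1(ii) and (iii) now give the lower bound. The last assertion follows from Lemma 2.1(iv). □

**Corollary 4.2.** *For the Hessian under a bounded third derivative, with $P\ge N^2$ and $\varepsilon\le1/N$,*
$$T^*(P)\approx\frac{N^3}{\varepsilon^6}\max\Big\{1,\ \frac{N^2}{(\log P)^{5/2}},\ \frac{N^{5/2}}{(\log P)^{13/4}}\Big\}.$$

*Proof.* Here $\alpha=4/5$, and
$$B_1(\rho)=\sqrt N\,b^{-3/4}\rho,\qquad B_2(\rho)=Nb^{-5/4}\rho\,\min\{1,b^{1/4}\rho/\rho_1\}.$$
For $b\le N^{2/3}$, this gives $\rho_1=b^{3/4}N^{-1/2}$ and $\rho_2=b^{7/8}N^{-3/4}$. For $N^{2/3}\le b\le N^{4/5}$, it gives $\rho_1=1$ and $\rho_2=b^{5/4}/N$. □

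Table I. Optimal Budgets, up to Logarithmic Factors

| $k$ | $\beta$ | Random perturbations | Deterministic perturbations | $\log P$ needed to close the gap |
|---|---|---|---|---|
| 2 | 3 | $N^3\varepsilon^{-6}$ | $N^{11/2}\varepsilon^{-6}$ | $N^{4/5}$ |
| 2 | 4 | $N^3\varepsilon^{-4}$ | $N^{13/3}\varepsilon^{-4}$ | $N^{3/5}$ |
| 3 | 4 | $N^4\varepsilon^{-8}$ | $N^{25/3}\varepsilon^{-8}$ | $N^{9/11}$ |
| 3 | 5 | $N^4\varepsilon^{-5}$ | $N^{77/12}\varepsilon^{-5}$ | $N^{2/3}$ |

*Remark 4.1.* The deterministic column is attained with $s=1$, that is, by coordinate differences. In the first row, $\delta_1$ is of order $\varepsilon N^{-1/2}$ and $\delta_2$ is of order $\varepsilon N^{-3/4}$. The sizes differ because the two errors accumulate differently. The outer difference leaves an error of Euclidean norm $O(\delta_1)$ in each row of the Hessian. The inner one leaves an error $O(\delta_2^2/\delta_1)$ in each entry. Their contributions to the operator norm are $O(\sqrt N\delta_1)$ and $O(N\delta_2^2/\delta_1)$.

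## APPENDIX

### A.1 Proof of Lemma 2.1

Part (i) holds because $B_i$ is continuous and increasing, and $B_i(\rho)\le N^{k/2}\rho$ on $(0,1]$.

For (iv), the definition of $\alpha$ gives
$$(N/b)^{k/2}(\lambda/\sqrt b)^q=(N^\alpha/b)^{k/(2\alpha)}.$$
At $b=N^\alpha$, it follows that $B_i(1)\le1$ for all $i$, so $\Psi(b)=1$. For $b\le N^\alpha$, each minimum in (3) is at least $\rho$. Hence
$$1\ge B_k(\rho_k)\ge(N^\alpha/b)^{k/(2\alpha)}\rho_k^p.$$
Since $k/(\alpha p)\ge1$, we get $\Psi(b)\ge\rho_k^{-2}\ge N^\alpha/b$.

For (ii), regard $\log B_i$ as a function of $\log\rho\in\mathbb R$. It increases with slope at least one. It is also $C$-Lipschitz in $\log b$ and in the $\log\rho_r$, $r<i$. Its zero is therefore $C$-Lipschitz in those variables, and $\log\rho_i$ is the minimum of that zero and $0$. Induction on $i$ proves (ii) on $[1,N^\alpha]$, and (iv) extends it to larger $b$.

For (iii), let $b=1$. Then $\rho_1=N^{-1/(2q)}$. Inductively, $B_{i+1}(\rho)=\sqrt N(\rho/\rho_i)^{q+i}$ for $\rho\le\rho_i$, so
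$$\rho_{i+1}=\rho_iN^{-1/(2(q+i))}.$$
The exponent of $N$ in $\Psi(1)$ is thus $\sum_{i=0}^{k-1}(k-i)/(q+i)=\gamma$. □

### A.2 Analysis of MS-D and MS-R

Here $\lambda=s^{1/(2p)}$. Take a uniformly random word, and let $\Delta'$ be $\Delta$ with its last summand omitted. For a unit vector $u$, define
$$D^\delta_uf(x)=\frac1\delta E\big[f(x+\delta\Delta)\langle u,\Delta^\sharp\rangle\big],\qquad A^\delta f(x)=Ef(x+\delta\Delta'),\qquad R^\delta_u=D^\delta_u-A^\delta\partial_u .$$
These operators commute with one another and with differentiation. By (5), $\Delta^\sharp$ has conditional mean zero given the indices $i_1,\dots,i_s$, and
$$E\langle u,\Delta^\sharp\rangle^2=M\,E\psi(\zeta)^2\lesssim M. \tag{8}$$

We use the Landau–Kolmogorov inequality (Kolmogorov [1939]). For $f\in C^p(\mathbb R)$ and $0\le j\le p$, it states that
$$\|f^{(j)}\|_\infty\le C\|f\|_\infty^{1-j/p}\|f^{(p)}\|_\infty^{j/p}.$$
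By restriction to lines and polarization, it holds on $\mathbb R^N$ in operator norm, with a constant independent of $N$.

**Lemma A.1.** *For every unit vector $u$ and every $\delta>0$:*

(a) $\|D^\delta_uf\|_\infty\lesssim\sqrt M\,\|f\|_\infty/\delta$;

(b) $\|D^\delta_uf\|_\infty\lesssim\sqrt M\,\|\nabla f\|_\infty$;

(c) $\|\nabla^jR^\delta_uJ\|_\infty\lesssim\sqrt M\,(\lambda\delta)^{p-j}$ *for* $0\le j\le p$.

*Proof.* Part (a) follows from (8).

For (b), suppose $\|\nabla f\|_\infty=1$ and condition on the indices. Let $\mu$ be the largest multiplicity of an index. Add to each $\zeta_r$ an independent variable uniform on $[-1/(\beta s),1/(\beta s)]$. This produces independent variables $U_r$ uniform on $[-1,1]$, and it moves $\Delta$ by at most one.

The function $U\mapsto f(x+\delta\sum_rU_re_{i_r})$ is $\delta\sqrt\mu$-Lipschitz. By the Poincaré inequality on the cube, its variance is at most $C\delta^2\mu$. The conditional variance of $f(x+\delta\Delta)$ is therefore also at most $C\delta^2\mu$.

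A union bound gives $\Pr(\mu\ge t)\le N(s/N)^t$. Since $s\le N^\alpha$ and $\alpha<1$, we have $E\mu\le C$. Now subtract the conditional mean of $f(x+\delta\Delta)$ in the definition of $D^\delta_u$, which leaves it unchanged. The Cauchy–Schwarz inequality and (8) give (b).

For (c), the $s$ summands of $\Delta^\sharp$ contribute equally. Hence
$$D^\delta_{e_i}J(x)=\frac1\delta E\big[\psi(\zeta)J(x+\delta\Delta'+\delta\zeta e_i)\big]=A^\delta\partial_{e_i}J(x)+O(\delta^p),$$
by Taylor's theorem and (5). Summing squares over $i$,
$$\|R^\delta_uJ\|_\infty\lesssim\sqrt N\delta^p=\sqrt M(\lambda\delta)^p.$$
This is the case $j=0$. Every $p$th derivative of $J$ along unit vectors is 1-Lipschitz, so (b) gives the case $j=p$. The Landau–Kolmogorov inequality gives the other cases. □

**Proposition A.2.** *The form $\bar H=m^{-1}\sum_{\omega\in\mathcal L}J(\theta(\omega))V(\omega)$ satisfies $\|\bar H-\nabla^kJ(0)\|\lesssim a^q$.*

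*Proof.* Fix unit vectors $u_1,\dots,u_k$. Write $D_i,A_i,R_i,\partial_i$ for the operators with size $\delta_i$ and direction $u_i$. Then
$$\prod_iD_i-\prod_iA_i\partial_i=\sum_{i=1}^kD_1\cdots D_{i-1}\,R_i\prod_{r>i}A_r\partial_r. \tag{9}$$

Consider the $i$th term applied to $J$, and put $\ell=\lambda\delta_i$. By Lemma A.1(c), the function $f=R_i\prod_{r>i}A_r\partial_r\,J$ satisfies
$$\|\nabla^jf\|_\infty\lesssim\sqrt M\,\ell^{\,p-k+i}\,\ell^{-j},\qquad 0\le j\le i-1.$$
By parts (a) and (b), applying $D_r$ multiplies these bounds by $C\sqrt M\min\{1/\delta_r,1/\ell\}$ and shortens the range of $j$ by one. The $i$th term is therefore at most a constant times
$$M^{i/2}\ell^{\,q}\prod_{r<i}\min\{1,\ell/\delta_r\}=a^qB_i(\rho_i)\le a^q.$$
The same holds when all sizes are multiplied by an integer $j\le q$.

Let $Y=\sum_i\delta_i\Delta_i'$, with independent words. Up to an error of norm $O(a^q)$, we have shown that $\bar H$ equals
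$$\sum_{j=1}^q(-1)^{j-1}\binom qjE\,\nabla^kJ(jY).$$
Up to sign, this differs from $\nabla^kJ(0)$ by the expected $q$th forward difference of $t\mapsto\nabla^kJ(tY)$. By (A), that difference has norm at most $E|Y|^q$.

Each $\Delta_i'$ is a sum of fewer than $s$ independent symmetric vectors of length at most one. The Khintchine–Kahane inequality gives $E|\Delta_i'|^q\lesssim s^{q/2}$. Thus $E|Y|^q\lesssim a^q$. □

*Proof of Theorem 3.1.* Choose $c_*$ so that the bias in Proposition A.2 is at most $\varepsilon/2$. Put
$$\nu^2=M^k\prod_i\delta_i^{-2}=N^k\Psi(s)a^{-2k}.$$
For fixed unit vectors, let $v(\omega)=V(\omega)[u_1,\dots,u_k]$. By (8) and the bound $|\Delta^\sharp|\lesssim N$,
$$\frac1m\sum_\omega v(\omega)^2\lesssim\nu^2,\qquad\max_\omega|v(\omega)|\lesssim N^k\nu.$$
Let $e=(\hat H-\bar H)[u_1,\dots,u_k]$.

For MS-D, set $U_\theta(x)=\sum_{t\ge1}(E^\theta_xh(X_t)-J(\theta))$. By (B), $|U_\theta|\le C$. While $\theta$ is held fixed,
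$$h(X_t)-J(\theta)=\xi_t+U_\theta(X_{t-1})-U_\theta(X_t),$$
where the $\xi_t$ are bounded martingale differences. Since $L\ge m$ and $T=mL$, the telescoping terms contribute at most $C\nu/L\le C\nu/\sqrt T$ to $e$. As $T\ge n$, Azuma's inequality gives
$$\Pr\big(|e|>C\nu\sqrt{y/n}\big)\le2\exp(-y),\qquad y\ge1.$$

For MS-R, condition on the history before $\omega_r$ is drawn. By (B) and the choice of $L$, the conditional mean of $Y_rv(\omega_r)$ is within $C\nu/\sqrt n$ of $\bar H[u_1,\dots,u_k]$. Its conditional variance is at most $C\nu^2$. Bernstein's inequality for martingales (Freedman [1975]) gives
$$\Pr\big(|e|>C\nu(\sqrt{y/n}+N^ky/n)\big)\le2\exp(-y),\qquad y\ge1.$$

The unit sphere has a $1/(2k)$-net with at most $(1+4k)^N$ points. The norm of a $k$-linear form is at most twice its largest absolute value on $k$-tuples from this net. Also $n\ge N^{k+1}\varepsilon^{-2}\ge N^{2k+1}$. A union bound and integration of the tails therefore give, for both algorithms,
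$$E\|\hat H-\bar H\|^2\lesssim N\nu^2/n.$$
This is at most $\varepsilon^2/4$ when $C_*$ is large.

By Lemma 2.1(ii), $n\le\mathcal T(P)(\log N)^C$. The budget of MS-D is at most $n+2m^2$. That of MS-R is at most $Cn\log n\lesssim n\log(1/\varepsilon)$. Finally, $m^2\lesssim N^{2k}\le n$ if $P=N^2$, and $m^2\lesssim\varepsilon^{-2}\le n$ if $\varepsilon\le P^{-k}$. □

### A.3 Hiding a Polynomial from a Finite Set

Let $S$ be a finite subset of the unit ball with $|S|\ge2$, and let $K\ge8\sqrt{\log|S|}$. Define the seminorm
$$\|z\|_S=\max_{y\ne y'\in S}\frac{|\langle z,y-y'\rangle|}{|y-y'|}.$$
It is at most $|z|$, with equality when $z$ is a difference of points of $S$.

For a standard Gaussian vector $G$, we have $E\|G\|_S\le2\sqrt{\log|S|}\le K/4$. By Markov's inequality, the symmetric set
$$\Omega=\{w:\|w\|_S\le K,\ |w|\le2\sqrt N\}$$
has Gaussian measure at least $1/2$. Let $\pi$ be the standard Gaussian law conditioned on $\Omega$.

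A typical linear function $\langle w,x\rangle$ has slope about $\sqrt N$. The next lemma imitates it on $S$ by a function of slope only $2K$. From here on, $\nabla$ acts on $x$.

**Lemma A.3.** *For every $\sigma>0$ there is a function $g(x,w)$ on $\mathbb R^N\times\Omega$, smooth in $x$ and odd in $w$, such that:*

(i) *$|\nabla g|\le2K$, and $\|\nabla^ng\|\lesssim(K/\sigma)^{n-1}$ for $2\le n\le\beta$;*

(ii) *for $x\in S$ and $t>0$, $\ \pi\big(|\langle w,x\rangle-g(x,w)|>t\sigma\big)\le4\exp(-ct^2)$.*

*Proof.* Begin with
$$f_0(x,w)=\min_{y\in S}\{\langle w,y\rangle+2K\|x-y\|_S\},$$
which is $2K$-Lipschitz in $x$. Fix $x_0\in S$ and put $t_0=\|x-x_0\|_S$. Comparing a minimizer $y$ with $x_0$ gives
$$-K|y-x_0|+2K(|y-x_0|-t_0)\le2Kt_0.$$
So for every $w\in\Omega$, the minimum may be restricted to $|y-x_0|\le4t_0$. Consequently,
$$w\mapsto f_0(x,w)-\langle w,x_0\rangle\quad\text{is }4\|x-x_0\|_S\text{-Lipschitz on }\Omega. \tag{10}$$

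Put $\eta=\sigma/K$. Suppressing $w$, define
$$f^-(x)=\min_z\Big\{f_0(x+z)+\frac{|z|^2}{4\eta}\Big\},\qquad f_1(x)=\max_z\Big\{f^-(x+z)-\frac{|z|^2}{2\eta}\Big\}.$$
Both functions are $2K$-Lipschitz. The function $f_1+|x|^2/(2\eta)$ is a supremum of affine functions, so it is convex. Moreover,
$$f_1(x)-\frac{|x|^2}{2\eta}=\max_y\Big\{\Big(f^-(y)-\frac{|y|^2}{4\eta}\Big)-\frac{|y-2x|^2}{4\eta}\Big\}.$$
The expression in braces is jointly concave in $(x,y)$, so the left side is concave. Hence $\nabla f_1$ exists and is $1/\eta$-Lipschitz.

Let $f_2(x,w)=Ef_1(x+\eta G,w)$, and let $g$ be the odd part of $f_2$ in $w$. To bound $\nabla^nf_2$, place two derivatives on $f_1$ and the others on the Gaussian density. This gives $\|\nabla^nf_2\|\lesssim\eta^{1-n}$ and proves (i).

The minimum defining $f^-$ may be restricted to $|z|\le8K\eta$. The maximum defining $f_1$ may be restricted to $|z|\le4K\eta$. Maxima and minima over fixed sets preserve Lipschitz bounds. By (10), the Lipschitz constant of $w\mapsto f_2(x_0,w)-\langle w,x_0\rangle$ is therefore at most
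$$4\big(\eta E\|G\|_S+12K\eta\big)\le49\sigma.$$

Extend this function to $\mathbb R^N$ with the same constant, and take its odd part. The result has Gaussian mean zero and equals $g(x_0,w)-\langle w,x_0\rangle$ on $\Omega$. A 1-Lipschitz function of $G$ deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/2)$. Conditioning on $\Omega$ at most doubles probabilities, which proves (ii). □

Put $\Lambda=\log N$. The following is the main step of the lower bound.

**Proposition A.4.** *Suppose $b=K^2$ satisfies $\Lambda^{8k+4}\le b\le N^\alpha$. There is a function $F(x,w)$, smooth in $x$, such that:*

(i) *$\|\nabla^nF(x,w)\|\lesssim\Lambda^{2k}N^{k/2}$ for $|x|\le1$, $w\in\Omega$ and $0\le n\le\beta$;*

(ii) *$\|\nabla^kF(0,w)-k!\,w^{\otimes k}\|\lesssim N^{k/2}/\Lambda$ for $w\in\Omega$;*

(iii) *$\pi\big(|F(x,w)|>C\Lambda^k\Psi(b)^{-1/2}\big)\le\exp(-c\Lambda^2)$ for each $x\in S$.*

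*Proof.* Take $\lambda$, $B_i$ and $\rho_i$ from (3). Note that $\lambda^p=K\le\sqrt N$.

*Step 1: Decomposition by scale.* Let $j_*=\lceil(k/2)\log_2N\rceil$. For $1\le j\le j_*$, let $g_j$ be given by Lemma A.3 with $\sigma=2^{-j}$, and let $g_0=0$. Put
$$u_j=\langle w,x\rangle-g_j,\qquad d_j=u_{j-1}-u_j=g_j-g_{j-1},\qquad d_{j_*+1}=u_{j_*}.$$
Then $u_j=\sum_{j'>j}d_{j'}$ for $0\le j\le j_*$.

Set $\ell_j=\lambda2^{-j}/K$. Since $\lambda^{n-1}\le K$ for $n\le\beta$, Lemma A.3(i) gives
$$\|\nabla^nd_j\|\lesssim K\ell_j^{1-n},\qquad\|\nabla^nu_j\|\lesssim\sqrt N\,\ell_j^{1-n}\qquad(1\le n\le\beta,\ 1\le j\le j_*). \tag{11}$$
Since $p\ge2$, we also have
$$\ell_j\le K^{-1/2}\le\Lambda^{-2k-1}. \tag{12}$$

*Step 2: Grouping the products.* Expand $\langle w,x\rangle^k=(\sum_jd_j)^k$ as a sum over $k$-tuples of indices. Write $j_1\le\dots\le j_k$ for the sorted entries of a tuple.

Call the tuple *fine* if $2^{-j_i}<\rho_i$ for every $i$. Otherwise, let $i$ be the first position at which $2^{-j_i}\ge\rho_i$, and put $j=j_i$. Lemma 2.1(i) shows that $j\le j_*$. The *head* of the tuple is the sorted list $j_1,\dots,j_v$ of all its entries that are at most $j$. Thus $v\ge i$ and $j_i=\dots=j_v=j$.

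The head determines $i$ and $j$, and the remaining entries range freely over the indices above $j$. The sum over all tuples with a given head is therefore
$$\text{(an integer at most }k!)\times d_{j_1}\cdots d_{j_v}\,u_j^{\,k-v}. \tag{13}$$
There are $O(\Lambda^k)$ heads.

*Step 3: Truncation.* Fix a smooth, compactly supported function $\phi$ with $\phi(t)=t$ on $[-1,1]$. Consider a term (13), and write $\ell=\ell_j$. Replace the $r$th of its $k$ factors, say $f$, by $\Gamma_r\phi(f/\Gamma_r)$, where
$$\Gamma_r=\begin{cases}\Lambda\max\{\rho_r,K\ell\},&r<i,\\ \Lambda K\ell,&r=i,\\ \Lambda\sqrt N\,\ell,&r>i.\end{cases}$$
By (11), $\|\nabla^nf\|\lesssim\Gamma_r\ell^{-n}$ for $1\le n\le\beta$. By the chain rule, the truncated factor obeys this bound for $0\le n\le\beta$.

The $n$th derivative of the truncated product thus has norm at most a constant times
$$\ell^{-n}\prod_r\Gamma_r=\frac{\Lambda^k(K\ell)^i(\sqrt N\ell)^{k-i}\,\ell^{-n}}{\prod_{r<i}\min\{1,K\ell/\rho_r\}}=\frac{\Lambda^kN^{k/2}\,\ell^{\,\beta-n}}{B_i(2^{-j})}. \tag{14}$$
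Here $\rho_i\le2^{-j}<1$, so $B_i(2^{-j})\ge B_i(\rho_i)=1$.

Let $Q$ be the sum of the truncated terms over all heads, and define
$$F=\langle w,x\rangle^k-Q.$$
By (12) and (14), $\|\nabla^\beta Q\|\lesssim\Lambda^{2k}N^{k/2}$, and $\|\nabla^nQ\|\lesssim N^{k/2}/\Lambda$ for $n<\beta$. This proves (i) and (ii).

*Step 4: Values on $S$.* Fix $x\in S$. Outside an event of probability $\exp(-c\Lambda^2)$,
$$|u_j(x,w)|\le\Lambda2^{-j}/3,\qquad 0\le j\le j_*.$$
For $j\ge1$ this follows from Lemma A.3(ii), and for $j=0$ from $|x|\le1$. When these inequalities hold, $|d_j|\le\Lambda2^{-j}$ for all $j\le j_*+1$.

No truncation is then active. Indeed, for $r<i$ we have $2^{-j_r}<\rho_r$. Each of the other factors is at most $\Lambda2^{-j}\le\Lambda K\ell$ in absolute value. Hence $F(x,w)$ equals the sum over the fine tuples, and
$$|F(x,w)|\le k!\,\Lambda^k\prod_{i=1}^k\ \sum_{j:\,2^{-j}<\rho_i}2^{-j}\lesssim\Lambda^k\rho_1\cdots\rho_k .$$
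This proves (iii). □

### A.4 Proof of the Lower Bound

We first record a form of Fano's inequality.

**Lemma A.5.** *There is $c_1>0$ with the following property. Let $w$ be standard Gaussian, conditioned on a subset of $\{|w|\le2\sqrt N\}$ of measure at least $1/2$. Suppose a random form $Z$ satisfies*
$$\|Z-(w/\sqrt N)^{\otimes k}\|\le c_1$$
*with probability at least $3/4$. Then the mutual information of $w$ and $Z$ is at least $N/4$.*

*Proof.* The equality $x^{\otimes k}=y^{\otimes k}$ implies $y=\pm x$. By compactness in a plane containing $x$ and $y$, there is $c_1$, depending only on $k$, such that
$$|x|,|y|\le2,\quad\|x^{\otimes k}-y^{\otimes k}\|\le2c_1\quad\Longrightarrow\quad\min\{|x-y|,|x+y|\}\le1/4.$$
For fixed $Z$, the event in the lemma therefore confines $w$ to two balls of radius $\sqrt N/4$. By a volume bound, each has Gaussian measure at most $(\sqrt e/4)^N\le2^{-N}$.

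If $w$ and $Z$ were independent, the event would thus have probability at most $2^{2-N}$. The data processing inequality bounds the mutual information below by $\frac34(N-2)\log2-\log2\ge N/4$. □

*Proof of Theorem 3.2.* Let $\mathcal C$ be the set of points of the form (2), with $\mathcal C=\mathbb R^N$ if $P=\infty$. It is invariant under scaling. Put $b=\Lambda^{8k+4}\log P$.

Suppose first that $b\le N^\alpha$. The set $\mathcal C$ is a union of at most $P^k$ subspaces of dimension at most $k$. Its intersection with the unit ball has an $N^{-2k^2}$-net $S$ with $\log|S|\lesssim\log P$. We may assume $|S|\ge2$. Then $K=\sqrt b\ge8\sqrt{\log|S|}$, and we take $\pi$ and $F$ from Section A.3.

If $b>N^\alpha$, take $F=\langle w,x\rangle^k$, and let $\pi$ be the standard Gaussian law conditioned on $|w|\le2\sqrt N$. Parts (i) and (ii) of Proposition A.4 hold in this case too.

Let $\chi$ be a smooth function of $|x|^2$ that equals one near the origin and vanishes for $|x|\ge1$. Its derivatives have operator norms bounded independently of $N$. Put
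$$\Phi_w(x)=c_0\Lambda^{-2k}N^{-k/2}\chi(x)F(x,w).$$
Choose the constant $c_0$ so that $\|\nabla^n\Phi_w\|_\infty\le1$ for $0\le n\le\beta$. We claim that
$$E_\pi\Phi_w(x)^2\lesssim\frac{N^{-k}}{\Psi(b)}\qquad\text{for all }x\in\mathcal C. \tag{15}$$

If $b>N^\alpha$, this follows from Gaussian moments. Otherwise, for $|x|\le1$, replace $x$ by its nearest point of $S$ and apply Proposition A.4(iii). The replacement contributes $O(N^{-4k^2})$, and the exceptional event contributes $O(\exp(-c\Lambda^2))$. Both are absorbed, because $\Psi(b)\le N^{k^2}$.

When $P\le N^\kappa$, the size of $S$ is polynomial in $N$. A union bound over $S$ then gives the stronger estimate
$$E_\pi\sup_{x\in\mathcal C}\Phi_w(x)^2\lesssim\frac{N^{-k}}{\Psi(b)}. \tag{16}$$

Now define $a$ by $a^q=C_1\Lambda^{2k}\varepsilon$, for a large constant $C_1$. Then $a\le1$ for large $N$. Set
$$J_w(\theta)=a^\beta\Phi_w(\theta/a).$$
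Consider the chain on $\{-1,1\}$ with $h(x)=x$ that moves to $1$ with probability $(1+J_w(\theta))/2$ from either state. Its average cost is $J_w$, and it satisfies (A) and (B). By Proposition A.4(ii),
$$\nabla^kJ_w(0)=c_0C_1k!\,\varepsilon\,\big[(w/\sqrt N)^{\otimes k}+O(1/\Lambda)\big].$$

Draw $w$ from $\pi$ and run an $\varepsilon$-accurate scheme. Its error is at most $2\varepsilon$ with probability at least $3/4$. For $C_1$ and $N$ large, Lemma A.5 applies to $Z=\hat H/(c_0C_1k!\,\varepsilon)$.

To bound the mutual information from above, condition on the scheme's own randomness, which is independent of $w$. Compare the observations with independent fair signs. A sign with mean $z$ has relative entropy at most $z^2$ with respect to a fair sign. The chain rule for relative entropy gives
$$\frac N4\le\sum_{t=1}^TE\,J_w(\theta_t)^2. \tag{17}$$

For an open-loop scheme, $\theta_t$ is independent of $w$, so (15) applies to each term. Under the hypothesis of part (ii), (16) applies however $\theta_t$ is chosen. In either case, (17) yields
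$$T\ge c\,N^{k+1}\Psi(b)\,a^{-2\beta}.$$
Finally, $\Psi(b)\ge\Psi(\log P)\Lambda^{-C}$ by Lemma 2.1(ii), and $a^{-2\beta}\ge\varepsilon^{-2\beta/q}\Lambda^{-C}$. This proves (7). □
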